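\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\KKK}{\mathsf{K}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NT}{\widetilde{N}}
\newcommand{\ud}{\,\mathrm{d}}
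\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf Support vector regression with any $\ell^r$ regularizer:
tensor-kernel representation and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salzo and Suykens showed that support vector regression with an $\ell^r$
regularizer over a countable dictionary can be solved through a tensor kernel,
provided that the conjugate exponent $q$ of $r$ is an even integer. We extend
their theorem to every real $r\geq1$, the lasso included. From the tensor kernels
of order at most $M$ we build a finite dimensional convex problem, its dual, and
a formula for the regression function. The construction is exact when $q$ is even
and $M\geq q$, and it converges for every $r$. For $s$-summable features the
error is $O(M^{-(q-s)(1+1/s)})$ if $r>1$, and at most $(C/M)^{M/s}$ if $r=1$. We
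prove that no method based on these kernels approximates the optimal value at a
better rate. For independent dictionaries we also show that two kernels of fixed
orders give a convergent method, if auxiliary points are allowed. The results
apply to tensor kernels of Szeg\"o, Bergman, exponential and polynomial type.
\end{abstract}

\section{Introduction}

Classical support vector regression never has to handle its features. The dual
problem and the regression function can both be written with a kernel, and this
is what makes infinite dictionaries usable. The mechanism depends on the
regularizer being a function of the $\ell^2$ norm of the coefficients. Sparse
estimation calls instead for $\ell^r$ norms with $r<2$, and above all for $r=1$.

Salzo and Suykens \cite[Theorem~4.6 and Proposition~4.10]{SS} recovered the
mechanism for $r=m/(m-1)$, with $m$ an even integer, by using a kernel with $m$
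arguments. Related formulas for the same exponents are found in \cite{DL,FHY,XY}.
Later work has supplied algorithms \cite{HPSP,MWY,SSR} and interpolation error
bounds \cite{Ye}, but it keeps the arithmetic condition on $r$. For other
exponents the algorithm of \cite{SSR} needs an explicit finite feature map, and
the lasso is approached only by letting $m\to+\infty$. Blanco, Puerto and
Rodr\'iguez-Ch\'ia \cite{BPR} treat rational $r>1$ and define kernels also for odd
conjugate exponents. Their dictionaries are finite, and their kernels depend on
the sign pattern of the dual vector in the feature space. For $r=1$, the known
finite dimensional reductions either inspect individual features \cite{CX} or
assume a condition on a Lebesgue constant \cite{SZH}; see \cite{WSZ} for a recent
study of the latter approach for other exponents.

Here we remove the condition on $r$. We keep the tensor kernels, the losses and
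the class of regularizing functions of \cite{SS}. For each order $M$ we give a
pair of finite dimensional convex problems that see the dictionary only through
the kernels of order at most $M$ at the training points. Every feasible point
yields a coefficient sequence with a certified norm bound, and its regression
function is a finite sum of kernel values. If the conjugate exponent $q$ is even
and $M\geq q$, we obtain the theorem of \cite{SS}. For all $r>1$ the method
converges under the sole assumption that the features are $q$-summable. If they
are $s$-summable, the error is $O(M^{-(q-s)(1+1/s)})$. For the lasso it is at most
$(C/M)^{M/s}$. Thus accuracy $\epsilon$ needs kernels of order
$O(\log(1/\epsilon)/\log\log(1/\epsilon))$, whereas replacing $\ell^1$ by
$\ell^{m/(m-1)}$ needs an order proportional to $1/\epsilon$.

We then prove that both rates are optimal among all methods that use kernels of
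order at most $M$. In particular, an exact representation of finite order, valid
for all dictionaries, exists only for the exponents of \cite{SS}. Finally, for
independent dictionaries, we show that one can keep the order fixed and add
auxiliary points instead. For square summable features, the kernels of orders two
and three then serve every $r\in[1,2]$.

Several of our tools are borrowed. Bounding a spectral sum by a polynomial
majorant is a standard device of moment theory, see for instance \cite{CFN}.
Squared polynomial densities and the associated eigenvalue problems come from
Lasserre \cite{Las}. Polynomials that vanish at the large points of a spectrum
and are of Chebyshev type on the rest come from the analysis of conjugate
gradients \cite[Chapter~7]{EHN}. The lower bound starts from moment matching, as
in \cite{Wang,WY}, and obtains integer multiplicities by the extremal argument of
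the Markov moment problem \cite{KN}.

Section~\ref{sec:basic} collects notation and known facts.
Section~\ref{sec:svr} states the regression problem and a duality result for its
inner approximations. Section~\ref{sec:rep} contains the representation theorem,
the lower bounds and the construction of fixed order. Section~\ref{sec:ps}
applies them to power series, and Section~\ref{sec:con} concludes.

\section{Basic definitions and facts}
\label{sec:basic}

All scalars are real. For a countable set $\KK$ and $s\in\left]0,+\infty\right]$,
$\ell^s(\KK)$ is the usual sequence space with (quasi-)norm $\norm{\cdot}_s$.
Recall that $\norm{v}_t\leq\norm{v}_s$ when $s\leq t$. We write
$\pair{w}{v}=\sum_kw_kv_k$, both for sequences and in $\R^n$. The componentwise
product is $w\odot v$, and $\diag(v)$ is the operator $w\mapsto v\odot w$ on
$\ell^2(\KK)$. A convex function $F$ has Fenchel conjugate $F^*$ and
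subdifferential $\partial F$. The support function of $Z\subset\R^n$ is
$\sigma_Z(u)=\sup_{z\in Z}\pair{z}{u}$. The Schatten norm $\norm{A}_{S_t}$ of a
compact operator is the $\ell^t$ norm of its singular values.

The Chebyshev polynomial $T_D$ is defined by $T_D(\cos t)=\cos Dt$. It satisfies
$\abs{T_D'}\geq D$ at its zeros, and $1\leq T_D(z)\leq(2z)^D$ for $z\geq1$. If
$D$ is odd, then
\begin{equation}
\label{eq:cheb}
\abs{T_D'(0)}=D\quad\text{and}\quad
(\forall\,z\in[-1,1])\quad\abs{T_D(z)}\leq\min\{1,D\abs{z}\}.
\end{equation}

Let $\alpha>0$ be a non-integer and $h=\lceil\alpha\rceil$. Let $\mu$ be the
measure $c_\alpha\eta^{\alpha-h}\ud\eta$ on $\left]0,+\infty\right[$, normalized
by $\int(1+\eta)^{-1}\ud\mu(\eta)=1$. This is possible because $-1<\alpha-h<0$.
Rescaling $\eta$ gives
\begin{equation}
\label{eq:stieltjes}
(\forall\,\xi>0)\qquad\xi^\alpha=\int\frac{\xi^h}{\xi+\eta}\ud\mu(\eta).
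\end{equation}

\begin{fact}[{Fenchel duality \cite[Theorem~31.1]{Roc}}]
\label{f:fenchel}
Let $F\colon\R^n\to\left]-\infty,+\infty\right]$ be proper and convex, and let
$\Psi\colon\R^n\to\R$ be convex. Then
$\inf(F+\Psi)=-\min_{u}\big(F^*(u)+\Psi^*(-u)\big)$, and the minimum is attained.
\end{fact}

\begin{fact}[{\cite[Chapters~1 and~2]{Sim}}]
\label{f:schatten}
Let $A$ be a compact operator on a Hilbert space and let $1\leq t<+\infty$.
\begin{enumerate}[$(i)$]
\item If $\norm{U}\leq1$, then for every $j$ the $j$-th singular value of $U^*AU$
is at most that of $A$.
\item If $\norm{A}_{S_t}<+\infty$ and the orthogonal projections $E_J$ tend
strongly to the identity, then $\norm{E_JAE_J-A}_{S_t}\to0$.
\item On symmetric matrices, Schatten norms with conjugate exponents are dual to
each other under the trace pairing.
\end{enumerate}
\end{fact}

\section{SVR in $\ell^r$ spaces of features}
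\label{sec:svr}

Let $(\phi_k)_{k\in\KK}$ be a countable dictionary of real functions on a set
$\XC$, with feature map $\Phi(x)=(\phi_k(x))_{k\in\KK}$. Given a sample
$(x_i,y_i)_{1\leq i\leq n}$ in $\XC\times\R$, we study the problem
\begin{equation}
\tag{$\mathcal{P}$}
V=\inf_{(w,b)\in\ell^r(\KK)\times\R}\ \frac{\gamma}{n}\sum_{i=1}^n
L\big(y_i-\pair{w}{\Phi(x_i)}-b\big)+\varphi(\norm{w}_r)
\end{equation}
under two standing assumptions.
\begin{description}
\item[A1] $r\in\left[1,+\infty\right[$ has conjugate exponent
$q\in\left]1,+\infty\right]$, and $\gamma>0$. The functions
$L,\varphi\colon\R\to\R_+$ are convex, and $\varphi$ is even.
\item[A2] $s\in\left]0,+\infty\right[$, $s\leq q$, and $\Phi(x)\in\ell^s(\KK)$
for every $x\in\XC$.
\end{description}
For $r>1$ one may take $s=q$, and then {\bf A2} only says that $(\mathcal{P})$ is
well defined. The setting of \cite[Section~4.1]{SS} is the case in which $s=q$ is
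an even integer. We put
\[
v(u)=\sum_{i=1}^nu_i\Phi(x_i)\quad(u\in\R^n)
\qquad\text{and, if $r>1$,}\qquad\theta=(q-s)\Big(1+\frac1s\Big).
\]
We let $\kappa\geq1$ be the least number such that
$\norm{v(u)}_s\leq\kappa\norm{v(u)}_q$ for all $u$. It is finite because
$v(\R^n)$ is a finite dimensional subspace of $\ell^s(\KK)$.

The value $V$ depends on the dictionary only through the bounded set
\[
Z_\Phi=\big\{(\pair{w}{\Phi(x_i)})_{1\leq i\leq n}~\big\vert~\norm{w}_r\leq1\big\},
\qquad\text{for which}\quad\sigma_{Z_\Phi}(u)=\norm{v(u)}_q .
\]
Our plan is to replace it by a subset that can be described with kernels. An
\emph{inner approximation} is a nonempty convex set $Z\subset Z_\Phi$ with
$Z=-Z$. Its \emph{defect} $\delta(Z)$ is the least $\delta\in[0,1]$ such that
$(1-\delta)\norm{v(u)}_q\leq\sigma_Z(u)$ for all $u$. Its \emph{value} is
\begin{equation}
\label{eq:PZ}
V(Z)=\inf_{\tau\geq0,\ z\in\tau Z,\ b\in\R}\
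\frac{\gamma}{n}\sum_{i=1}^nL(y_i-z_i-b)+\varphi(\tau).
\end{equation}
We also define
\[
\Lambda(u)=\frac{\gamma}{n}\sum_{i=1}^nL^*\Big(\frac{u_i}{\gamma}\Big)
-\frac1n\sum_{i=1}^ny_iu_i\quad\text{if }\sum_{i=1}^nu_i=0,
\qquad\Lambda(u)=+\infty\quad\text{otherwise}.
\]
The next result adapts \cite[Theorem~3.1]{SS} to this situation and needs no
reflexivity. Its proof is routine and is given in the appendix.

\begin{proposition}
\label{p:dual}
Let $Z$ be an inner approximation.
\begin{enumerate}[$(i)$]
\item\label{d:i} The dual problem
\begin{equation}
\label{eq:DZ}
\min_{u\in\R^n}\ \varphi^*\big(\sigma_Z(u)/n\big)+\Lambda(u)
\end{equation}
has solutions, and its minimum is $-V(Z)$. A feasible $(\tau,z,b)$ and a vector
$u$ solve \eqref{eq:PZ} and \eqref{eq:DZ} if and only if
\begin{equation}
\label{eq:opt}
\begin{cases}
\tau\in\partial\varphi^*\big(\sigma_Z(u)/n\big),\quad\pair{z}{u}=\tau\sigma_Z(u),\\
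\sum_{i}u_i=0,\quad u_i/\gamma\in\partial L(y_i-z_i-b)\quad(1\leq i\leq n).
\end{cases}
\end{equation}
\item\label{d:ii} $V=V(Z_\Phi)\leq V(Z)$. If $\delta(Z)<1$, then for every
$(w,b)\in\ell^r(\KK)\times\R$
\[
V(Z)\leq\frac{\gamma}{n}\sum_{i=1}^nL\big(y_i-\pair{w}{\Phi(x_i)}-b\big)
+\varphi\Big(\frac{\norm{w}_r}{1-\delta(Z)}\Big).
\]
\item\label{d:iii} If $(Z_l)$ are inner approximations and
$\sigma_{Z_l}(u)\to\norm{v(u)}_q$ for every $u$, then $\delta(Z_l)\to0$ and
$V(Z_l)\to V$.
\item\label{d:iv} Every solution $u$ of \eqref{eq:DZ} satisfies, for all
$\rho\in\R^n_+$,
\[
\sum_{i=1}^n\abs{u_i}\rho_i\leq\gamma\sum_{i=1}^n\max\{L(y_i-\rho_i),L(y_i+\rho_i)\}.
\]
\end{enumerate}
\end{proposition}

\section{Tensor-kernel representation for every exponent}
\label{sec:rep}

Let $m_0=\lceil s\rceil$. For each integer $j\geq m_0$, H\"older's inequality
shows that the series
\[
K_j(x_1',\dots,x_j')=\sum_{k\in\KK}\phi_k(x_1')\cdots\phi_k(x_j')
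\]
converges absolutely. This is the \emph{tensor kernel} of order $j$ of \cite{SS}.
Its form on the sample is
\[
\KKK_j[u]=\sum_{i_1,\dots,i_j=1}^nK_j(x_{i_1},\dots,x_{i_j})u_{i_1}\cdots u_{i_j}
=\sum_{k\in\KK}v(u)_k^j .
\]

\subsection{Kernels at the training points}

Let $\Pi_{j,l}$ be the span of the monomials in $t_1,\dots,t_n$ whose degree lies
between $j$ and $l$. Fix an integer $M\geq m_0$. Define linear functionals $\KKK$
on $\Pi_{m_0,M}$ and $\KKK_x$ on $\Pi_{m_0-1,M-1}$, for $x\in\XC$, by
\[
\KKK(t_{i_1}\cdots t_{i_j})=K_j(x_{i_1},\dots,x_{i_j}),\qquad
\KKK_x(t_{i_1}\cdots t_{i_j})=K_{j+1}(x_{i_1},\dots,x_{i_j},x).
\]
With $a_k=(\phi_k(x_i))_{1\leq i\leq n}\in\R^n$, we have
\begin{equation}
\label{eq:functionals}
\KKK(Q)=\sum_{k\in\KK}Q(a_k),\qquad\KKK_x(P)=\sum_{k\in\KK}P(a_k)\phi_k(x).
\end{equation}
We look for coefficients of the form $w_k=P(a_k)$, and we certify their norm by a
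second polynomial. Accordingly, we set
\begin{gather*}
\CC_M=\big\{P\in\Pi_{m_0-1,M-1}~\big\vert~(\exists\,Q\in\Pi_{m_0,M})\
\abs{P}^r\leq Q\text{ on }\R^n\text{ and }\KKK(Q)\leq1\big\},\\
Z_M=\big\{(\KKK_{x_i}(P))_{1\leq i\leq n}~\big\vert~P\in\CC_M\big\},\qquad
N_M(u)=\sigma_{Z_M}(u)=\sup_{P\in\CC_M}\sum_{i=1}^nu_i\KKK_{x_i}(P).
\end{gather*}
The set $\CC_M$ is symmetric, and it is convex because $\abs{\cdot}^r$ is convex.
By \eqref{eq:functionals}, $\sum_k\abs{P(a_k)}^r\leq1$ for $P\in\CC_M$. Hence
$Z_M$ is an inner approximation.

Taking $P=p(\pair{u}{\cdot})$ and $Q=g(\pair{u}{\cdot})$, where
$p(t)=\sum_{j=m_0}^Mp_{j-1}t^{j-1}$ and $g(t)=\sum_{j=m_0}^Mg_jt^j$, leads to a
problem in one variable:
\begin{equation}
\label{eq:ridge}
\NT_M(u)=\sup\bigg\{\sum_{j=m_0}^Mp_{j-1}\KKK_j[u]~\bigg\vert~
\abs{p}^r\leq g\text{ on }\R,\ \sum_{j=m_0}^Mg_j\KKK_j[u]\leq1\bigg\}.
\end{equation}
For $v=v(u)$, the two sums in \eqref{eq:ridge} equal $\sum_kv_kp(v_k)$ and
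$\sum_kg(v_k)$. The function $\NT_M$ is absolutely homogeneous, and
\begin{equation}
\label{eq:chain}
0\leq\NT_M(u)\leq N_M(u)\leq\norm{v(u)}_q .
\end{equation}
The next two propositions show that little is lost in \eqref{eq:chain}.

\begin{proposition}
\label{p:r}
Let $r>1$, $u\in\R^n$ and $v=v(u)$. Then $\NT_M(u)\to\norm{v}_q$ as
$M\to+\infty$, and
\begin{equation}
\label{eq:key}
\NT_M(u)^q\geq\norm{v}_q^q-CM^{-\theta}\norm{v}_s^q,
\end{equation}
where $C$ depends only on $r$ and $s$. If $q$ is an even integer and $M\geq q$,
then $\NT_M(u)=\norm{v}_q$.
\end{proposition}

\begin{proof}
We may assume that $\norm{v}_s=1$. Enlarging $C$, we need \eqref{eq:key} only for
$M$ above a threshold that depends on $r$ and $s$. Let $p,g$ be of the form above
with $\abs{p}^r\leq g$, and put $\Gamma=\sum_kg(v_k)$. If $\Gamma>0$, the pair
$(\Gamma^{-1/r}p,\Gamma^{-1}g)$ is feasible in \eqref{eq:ridge}. If $\Gamma=0$,
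all $p(v_k)$ vanish. In both cases $\sum_kv_kp(v_k)\leq\NT_M(u)\Gamma^{1/r}$, and
Young's inequality gives
\begin{equation}
\label{eq:young}
\frac1q\NT_M(u)^q\geq\sum_{k\in\KK}\Big(v_kp(v_k)-\frac1rg(v_k)\Big).
\end{equation}
If $q$ is even, the choice $p=t^{q-1}$, $g=t^q$ ends the proof. So suppose that
$\alpha=q/2$ is not an integer, and let $h$ and $\mu$ be as in
\eqref{eq:stieltjes}. For $\xi>0$,
\[
\ud\pi_\xi(\eta)=\frac{\xi^{h-\alpha}}{\xi+\eta}\ud\mu(\eta)
\]
is a probability measure.

\emph{Step 1: a family of polynomials.} Let $R(\xi)=\prod_{j=1}^d(1-\xi/\xi_j)$
with $d\geq1$ and all $\xi_j>0$. Then $R(-\eta)\geq1$ for $\eta\geq0$. For a
polynomial $\chi$ with $\chi(1)=0$, put
\[
I_\chi(\xi)=\int\chi\Big(\frac{R(\xi)}{R(-\eta)}\Big)\frac{\xi^h}{\xi+\eta}\ud\mu(\eta)
=\xi^\alpha\int\chi\Big(\frac{R(\xi)}{R(-\eta)}\Big)\ud\pi_\xi(\eta).
\]
We claim that $I_\chi$ is a polynomial, divisible by $\xi^h$, of degree at most
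$h-1+d\deg\chi$. By linearity it is enough to consider $\chi(z)=1-z^j$. In that
case
\[
\frac{R(-\eta)^j-R(\xi)^j}{(\xi+\eta)R(-\eta)^j}
\]
is a polynomial in $\xi$ of degree $jd-1$. Its coefficients are continuous in
$\eta\geq0$ and are $O(1/\eta)$ at infinity, so they are $\mu$-integrable. This
proves the claim.

\emph{Step 2: the certificate.} Let $\bar r=\lceil r\rceil\geq2$ and
\[
\chi_1(z)=(1-z)^2,\qquad
\chi_2=\frac{\bar r-r}{\bar r-1}\,\chi_1+\frac{r-1}{\bar r-1}\,\chi_1^{\bar r}.
\]
The weighted arithmetic-geometric mean inequality gives $\chi_1^r\leq\chi_2$ on
$\R$. Define the polynomials $p(t)=I_{\chi_1}(t^2)/t$ and $g(t)=I_{\chi_2}(t^2)$.
Since $2h\geq m_0$, they have the required form as soon as
$2(h-1+2\bar rd)\leq M$. Fix $t\neq0$ and write $z_\eta=R(t^2)/R(-\eta)$. From
$(q-1)r=q$ and Jensen's inequality,
\[
\abs{p(t)}^r=\abs{t}^q\Big(\int\chi_1(z_\eta)\ud\pi_{t^2}(\eta)\Big)^r
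\leq\abs{t}^q\int\chi_2(z_\eta)\ud\pi_{t^2}(\eta)=g(t).
\]
The polynomial $q(\chi_1-\chi_2/r)$ equals $1$ at the origin. It is therefore at
least $1-C_r\abs{z}$ on $[-1,1]$, for some $C_r$ depending only on $r$. As
$\abs{z_\eta}\leq\abs{R(t^2)}$, we obtain
\begin{equation}
\label{eq:pointwise}
\abs{R(t^2)}\leq1\quad\Rightarrow\quad
tp(t)-\frac1rg(t)\geq\frac1q\abs{t}^q\big(1-C_r\abs{R(t^2)}\big).
\end{equation}

\emph{Step 3: the choice of $R$.} Let $D\geq3$ be odd, and put
$\beta=\lceil q\rceil$, $\lambda=D^{-1/s}$ and $\epsilon=\lambda/D$. Fewer than
$D$ indices satisfy $\abs{v_k}>\lambda$. Define $R$ by
\[
R(t^2)=\bigg(\frac{T_D(t/\lambda)}{T_D'(0)\,t/\lambda}\bigg)^{\beta}
\prod_{k\colon\abs{v_k}>\lambda}\Big(1-\frac{t^2}{v_k^2}\Big).
\]
It has the form used in Step~1, with $d\leq(\beta+1)D$. It vanishes at $t=v_k$ if
$\abs{v_k}>\lambda$. For $\abs{t}\leq\lambda$ the product lies in $[0,1]$. So
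\eqref{eq:cheb} gives $\abs{R(v_k^2)}\leq\min\{1,\epsilon/\abs{v_k}\}^\beta$
whenever $v_k\neq0$. The degree condition of Step~2 holds if $C_r'D\leq M$, for a
suitable $C_r'$ depending only on $r$. Take the largest such odd $D$. Then
\eqref{eq:young} and \eqref{eq:pointwise} yield
\[
\norm{v}_q^q-\NT_M(u)^q
\leq C_r\sum_{k\colon v_k\neq0}\abs{v_k}^q\min\{1,\epsilon/\abs{v_k}\}^\beta
\leq C_r\,\epsilon^{q-s}\sum_{k}\abs{v_k}^s=C_rD^{-\theta}.
\]
This proves \eqref{eq:key}. The first sum tends to $0$ by dominated convergence,
also when $s=q$.
\end{proof}

\begin{proposition}
\label{p:one}
Let $r=1$ and $B\geq1$. There are $C,c>0$, depending only on $s$ and $B$, for
which the following hold.
\begin{enumerate}[$(i)$]
\item\label{o:i} Let $M\geq s+5$ and $0<\epsilon\leq1/2$. Suppose that
$\norm{v}_s\leq B$ and that some entry of $v$ equals $1$. Then there is a
polynomial $S$, whose monomials have degree between $\lceil s/2\rceil$ and
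$(M-1)/2$, such that
\[
\sum_{k\in\KK}S(v_k)^2=1\quad\text{and}\quad
\sum_{k\colon\abs{1-v_k}\geq\epsilon}S(v_k)^2\leq\epsilon^{-2(2B)^s}(C/M)^{M/s}.
\]
\item\label{o:ii} If $\norm{v(u)}_s\leq B\norm{v(u)}_\infty$, then
$\NT_M(u)\geq(1-CM^{-cM})\norm{v(u)}_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{o:i}: Put $l=\lceil s/2\rceil$, $d=\lfloor(M-1)/2\rfloor-l\geq1$ and
$I=\{k~\vert~v_k\neq0,\ \abs{1-v_k}\geq\epsilon\}$. Let $I_0$ consist of $d$
indices of $I$ with the largest $\abs{v_k}$, or let $I_0=I$ if $I$ has fewer than
$d$ elements. Define
\[
S_0(t)=t^{l}\prod_{j\in I_0}\frac{t-v_j}{1-v_j}.
\]
Then $S_0(1)=1$, and $S_0$ vanishes at $0$ and at $v_j$ for $j\in I_0$. Suppose
that $k\in I\setminus I_0$. For $j\in I_0$ we have $\abs{v_k-v_j}\leq2\abs{v_j}$
and $\abs{1-v_j}\geq\epsilon$. Moreover $\abs{1-v_j}\geq1/2$, with at most
$(2B)^s$ exceptions. The arithmetic-geometric mean inequality gives
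$\prod_{j\in I_0}\abs{v_j}\leq(B^s/d)^{d/s}$. Since $\sum_kv_k^{2l}\leq B^{2l}$,
\[
\sum_{k\in I}S_0(v_k)^2\leq B^{2l}\epsilon^{-2(2B)^s}\big((4B)^s/d\big)^{2d/s}
\leq\epsilon^{-2(2B)^s}(C/M)^{M/s}.
\]
The last step uses $M-2l-2\leq2d\leq M$ and $M\leq2^M$. Finally
$1\leq\sum_kS_0(v_k)^2<+\infty$, so normalizing $S_0$ gives $S$.

\ref{o:ii}: By homogeneity we may assume that $v=v(u)$ satisfies
$\max_kv_k=\norm{v}_\infty=1$. It is enough to treat $M$ above a threshold
depending on $s$ and $B$. With the constant $C$ of \ref{o:i}, take
$\epsilon=(C/M)^{2cM}$, where $1/(2c)=s(1+2(2B)^s)$. The bound in \ref{o:i} then
equals $\epsilon$. The pair $p=g=S^2$ is feasible in \eqref{eq:ridge}, so
\[
\NT_M(u)\geq\sum_kv_kS(v_k)^2\geq(1-\epsilon)^2-\epsilon\geq1-3\epsilon .
\]
For $M\geq C^2$ we have $\epsilon\leq M^{-cM}$. Enlarging $C$ completes the proof.
\end{proof}

We can now state the main theorem.

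\begin{theorem}
\label{t:main}
Suppose that {\bf A1} and {\bf A2} hold, and let $M\geq m_0$. The problems
\begin{equation}
\tag{$\mathcal{P}_M$}
V_M=\inf_{\tau\geq0,\ P\in\tau\CC_M,\ b\in\R}\
\frac{\gamma}{n}\sum_{i=1}^nL\big(y_i-\KKK_{x_i}(P)-b\big)+\varphi(\tau)
\end{equation}
and
\begin{equation}
\tag{$\mathcal{D}_M$}
\left[
\begin{aligned}
&\min_{u\in\R^n}\ \varphi^*\Big(\frac{N_M(u)}{n}\Big)
+\frac{\gamma}{n}\sum_{i=1}^nL^*\Big(\frac{u_i}{\gamma}\Big)-\frac1n\sum_{i=1}^ny_iu_i\\
&\text{subject to }\sum_{i=1}^nu_i=0
\end{aligned}
\right.
\end{equation}
are convex and finite dimensional. They involve the dictionary only through the
values of $K_{m_0},\dots,K_M$ at the training points. The minimum in
$(\mathcal{D}_M)$ is attained and equals $-V_M$, and the optimality conditions are
\eqref{eq:opt} with $\sigma_Z=N_M$ and $z_i=\KKK_{x_i}(P)$. For every feasible
$(\tau,P,b)$, the sequence $w=(P(a_k))_{k\in\KK}$ satisfies
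\begin{equation}
\label{eq:rep}
\norm{w}_r\leq\tau\quad\text{and}\quad
(\forall\,x\in\XC)\quad\pair{w}{\Phi(x)}+b=\KKK_x(P)+b .
\end{equation}
The defect $\delta_M=\delta(Z_M)$, for which
\[
(\forall\,u\in\R^n)\qquad(1-\delta_M)\norm{v(u)}_q\leq N_M(u)\leq\norm{v(u)}_q,
\]
tends to $0$, and $V_M$ decreases to $V$. If $(\mathcal{P})$ has a solution, then
$V_M-V=O(\delta_M)$. Moreover:
\begin{enumerate}[$(i)$]
\item\label{m:i} If $q$ is an even integer and $M\geq q$, then $\delta_M=0$,
$V_M=V$ and $N_M(u)=\KKK_q[u]^{1/q}$.
\item\label{m:ii} If $r>1$, then $\delta_M\leq C\kappa^qM^{-(q-s)(1+1/s)}$, where
$C$ depends only on $r$ and $s$.
\item\label{m:iii} If $r=1$, then $\delta_M\leq CM^{-cM}$, where $C,c>0$ depend
only on $s$ and $\kappa$. Also $\delta_M\leq(C'/M)^{M/s}$, where $C'$ depends only
on $s$ and $\Phi(x_1),\dots,\Phi(x_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The duality statements are Proposition~\ref{p:dual}\ref{d:i} with $Z=Z_M$, and
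\eqref{eq:rep} follows from \eqref{eq:functionals}. The sets $Z_M$ increase with
$M$. By \eqref{eq:chain} and Propositions~\ref{p:r} and~\ref{p:one}, we have
$N_M(u)\to\norm{v(u)}_q$ for every $u$. So $\delta_M\to0$ and $V_M\to V$, by
Proposition~\ref{p:dual}\ref{d:iii}. The estimate $V_M-V=O(\delta_M)$ follows from
Proposition~\ref{p:dual}\ref{d:ii}, because $\varphi$ is locally Lipschitz.

Item \ref{m:i} follows from the last assertion of Proposition~\ref{p:r} and from
Proposition~\ref{p:dual}\ref{d:ii}. For \ref{m:ii}, divide \eqref{eq:key} by
$\norm{v}_q^q$ and use that $t\geq t^q$ on $[0,1]$. The first bound in
\ref{m:iii} is Proposition~\ref{p:one}\ref{o:ii} with $B=\kappa$.

It remains to prove the second bound in \ref{m:iii}, and we may assume that
$M\geq s+5$. The $\ell^\infty$ unit sphere of $v(\R^n)$ is a compact set of
sequences that tend to zero. Outside some finite set $F\subset\KK$ all their
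entries therefore have modulus at most $1/2$. Thus
$\norm{v(u)}_\infty=\max_{k\in F}\abs{\pair{u}{a_k}}$ for every $u$, and we may
discard from $F$ the indices with $a_k=0$.

Fix $k\in F$. Countably many hyperplanes do not cover $\R^n$, so there is $u^k$
with $\pair{u^k}{a_k}=1$ and $\pair{u^k}{a_j}\neq1$ whenever $a_j\neq a_k$. Since
$v(u^k)\in\ell^s(\KK)$, there is $\epsilon_k\in\left]0,1/2\right]$ such that
$\abs{1-\pair{u^k}{a_j}}\geq\epsilon_k$ for all these $j$. Apply
Proposition~\ref{p:one}\ref{o:i} to $v(u^k)$ and $\epsilon_k$, and put
$P_k=S(\pair{u^k}{\cdot})^2$. Then $\pm P_k\in\CC_M$. The probability vector
$(P_k(a_j))_j$ has mass at most $(C''/M)^{M/s}$ outside $\{j~\vert~a_j=a_k\}$,
with one constant $C''$ for all $k\in F$. Given $u$, choose $k\in F$ with
$\abs{\pair{u}{a_k}}=\norm{v(u)}_\infty$. Then
\[
N_M(u)\geq\Big\lvert\sum_{j}P_k(a_j)\pair{u}{a_j}\Big\rvert
\geq\big(1-2(C''/M)^{M/s}\big)\norm{v(u)}_\infty .\qedhere
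\]
\end{proof}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item In case \ref{m:i}, $(\mathcal{D}_M)$ is the dual problem of
\cite[Theorem~4.6]{SS}. If $P$ is a multiple of $\pair{u}{\cdot}^{q-1}$, then
\eqref{eq:rep} is the formula of \cite[Proposition~4.10]{SS}. For the same
dictionary, with $s=m$ even, Theorem~\ref{t:main} covers the whole interval
$1\leq r\leq m/(m-1)$, of which \cite{SS} treats the right endpoint.
\item Using $r=m/(m-1)$ as a substitute for $r=1$ replaces $\norm{v}_\infty$ by
$\norm{v}_m$ in the dual problem. Suppose that $v(\R^n)$ has dimension at least
two. By the proof above its $\ell^\infty$ unit ball is a polytope, and a vertex
$v$ has at least two entries of modulus one. Then
$\norm{v}_m\geq2^{1/m}\norm{v}_\infty$. So the substitute has relative error at
least $(\log2)/m$, against $(C'/m)^{m/s}$ in \ref{m:iii} for the same maximal
order.
\end{enumerate}
\end{remark}

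For the usual regularizer the constants can be made independent of $\kappa$.

\begin{corollary}
\label{c:uniform}
In Theorem~\ref{t:main}, let $\varphi=(1/r)\abs{\cdot}^r$ and $s\geq1$. Put
$\rho_i=\norm{\Phi(x_i)}_s$ and let
\[
B\geq\frac{\gamma}{n}\sum_{i=1}^n\max\{L(y_i-\rho_i),L(y_i+\rho_i)\}.
\]
\begin{enumerate}[$(i)$]
\item\label{c:i} If $r>1$, then $V_M-V\leq CB^qM^{-\theta}$, where $C$ depends
only on $r$ and $s$.
\item\label{c:ii} If $r=1$, then $V_M-V\leq CM^{-cM}$, where $C,c>0$ depend only
on $s$ and $B$.
\item\label{c:iii} Let $r>1$ and let $(\bar w,\bar b)$ solve $(\mathcal{P})$. Let
$(\tau_M,P_M,b_M)$ be feasible for $(\mathcal{P}_M)$, with objective value
$V_M+o(1)$. Then $(P_M(a_k))_k\to\bar w$ in $\ell^r(\KK)$, and
\[
(\forall\,x\in\XC)\qquad\pair{\bar w}{\Phi(x)}=\lim_{M\to+\infty}\KKK_x(P_M).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $u$ solve \eqref{eq:DZ} for an inner approximation $Z$.
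Proposition~\ref{p:dual}\ref{d:iv} and the triangle inequality give
\begin{equation}
\label{eq:apriori}
\norm{v(u/n)}_s\leq B .
\end{equation}

\ref{c:i}: Here $\varphi^*=(1/q)\abs{\cdot}^q$. Inserting $u$ into the dual
problem for $Z_\Phi$ shows that
\begin{equation}
\label{eq:gap}
V(Z)-V\leq\frac1q\big(\norm{v(u/n)}_q^q-\sigma_Z(u/n)^q\big).
\end{equation}
Take $Z=Z_M$ and use \eqref{eq:chain}, \eqref{eq:key} and \eqref{eq:apriori}.

\ref{c:ii}: Now $\varphi^*$ is $0$ on $[-1,1]$ and $+\infty$ elsewhere. For
$Z=Z_M$ we thus have $N_M(u/n)\leq1$ and $\Lambda(u)=-V_M$. If
$\norm{v(u/n)}_\infty\leq1$, then $-V\leq\Lambda(u)$ and $V_M=V$. Otherwise
\eqref{eq:apriori} allows us to apply Proposition~\ref{p:one}\ref{o:ii}. It gives
$(1-\delta)\norm{v(u/n)}_\infty\leq1$ with $\delta=\min\{1,CM^{-cM}\}$. Since
$\Lambda$ is convex and $\Lambda(0)\leq0$,
\[
-V\leq\Lambda\big((1-\delta)u\big)\leq-(1-\delta)V_M .
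\]
Hence $V_M-V\leq\delta V_M$, and $V_M\leq(\gamma/n)\sum_iL(y_i)\leq B$.

\ref{c:iii}: Put $w_M=(P_M(a_k))_k$. By \eqref{eq:rep}, $(w_M,b_M)$ is a
minimizing sequence for $(\mathcal{P})$, and $(w_M)$ is bounded. The objective at
the midpoint of $(w_M,b_M)$ and $(\bar w,\bar b)$ is at least $V$. By convexity of
the loss term,
\[
\tfrac12\norm{w_M}_r^r+\tfrac12\norm{\bar w}_r^r-\norm{(w_M+\bar w)/2}_r^r\to0 .
\]
Since $\norm{\cdot}_r^r$ is uniformly convex on bounded sets, $w_M\to\bar w$.
\end{proof}

The inequality $\abs{P}^r\leq Q$ in $n$ variables can be hard to test, but the
rates above can be reached without testing it. For $r=1$ this is shown in
Theorem~\ref{t:fixed}. For $r>1$, Kelley's cutting plane method \cite{Kel} needs
only the univariate problems \eqref{eq:ridge}.

\begin{proposition}
\label{p:cut}
In the setting of Corollary~\ref{c:uniform}\ref{c:i}, start from $Z^0=\{0\}$. For
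$l\in\N$, let $u^l$ solve \eqref{eq:DZ} with $Z=Z^l$, and let $(p^l,g^l)$ be
feasible in \eqref{eq:ridge} for $u^l$, with value at least $\NT_M(u^l)-1/(l+1)$.
Put
\[
z^l_i=\KKK_{x_i}\big(p^l(\pair{u^l}{\cdot})\big)\quad(1\leq i\leq n),\qquad
Z^{l+1}=\conv\big(Z^l\cup\{z^l,-z^l\}\big).
\]
Then $Z^l\subset Z_M$, and $V(Z^l)$ decreases to a limit which is at most
$V+CB^qM^{-\theta}$.
\end{proposition}

\begin{proof}
The inclusion and the monotonicity hold by construction. The $z^l$ lie in the
bounded set $Z_\Phi$, and the $u^l$ are bounded by
Proposition~\ref{p:dual}\ref{d:iv}. Let $l<l'$ be consecutive indices of a
convergent subsequence of $(u^l)$. As $l\to+\infty$,
\[
\sigma_{Z^{l'}}(u^{l'})\geq\pair{z^l}{u^{l'}}\geq\NT_M(u^l)-o(1).
\]
So \eqref{eq:gap} gives
$q\big(V(Z^{l'})-V\big)\leq\norm{v(u^l/n)}_q^q-\NT_M(u^l/n)^q+o(1)$. Now use
\eqref{eq:key} and \eqref{eq:apriori}.
\end{proof}

\subsection{Optimality of the rates}

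We construct pairs of dictionaries that kernels of order at most $M$ cannot tell
apart. Matching the moments of two measures is not enough, because the entries of
a sequence have integer multiplicities.

\begin{lemma}
\label{l:twins}
Suppose that $q\in\left]1,+\infty\right]$ is not an even integer, and let
$s\in\left]0,+\infty\right[$ with $s\leq q$. There is $c>0$ with the following
property. For every $M\geq1$ there are finitely supported sequences $v,v'$, with
$\ell^q$ norms at least $1$ and $\ell^s$ norms at most $2^{1+1/s}$, such that
$\sum_kv_k^j=\sum_k(v_k')^j$ for $1\leq j\leq M$ and
\begin{equation}
\label{eq:sep}
\norm{v}_q-\norm{v'}_q\geq
\begin{cases}
cM^{-\theta}&\text{if }q<+\infty,\\
(c/M)^{M/s}&\text{if }q=+\infty.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
First let $q=+\infty$. Put $\lambda=M^{-1/s}/2$ and $F(t)=(t-1)T_M(t/\lambda)$. At
the $M+1$ points $\lambda\cos(j\pi/M)$, $F$ alternates in sign and has modulus at
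least $1/2$. So $F$ and $F-1/4$ each have $M$ zeros in $[-\lambda,\lambda]$. The
last zero of $F$ is $1$. The last zero of $F-1/4$ is $1+\epsilon$, where
$0<\epsilon\leq1/4$ and
\[
\epsilon=\frac{1}{4T_M((1+\epsilon)/\lambda)}\geq\frac14\big(5M^{1/s}\big)^{-M}.
\]
Let $v$ and $v'$ list the zeros of $F-1/4$ and of $F$. These polynomials have
degree $M+1$ and differ only in the constant term. By Newton's identities, the
first $M$ power sums of $v$ and $v'$ agree. Both $\norm{v}_s^s$ and
$\norm{v'}_s^s$ are at most $(5/4)^s+2^{-s}\leq2^{s+1}$, which settles this case.

Now let $q<+\infty$, put $\alpha=q/2$, and take $h$ and $\mu$ from
\eqref{eq:stieltjes}. The constants below depend only on $q$ and $s$.

\emph{Step 1: real weights.} The positive zeros of $T_{2M}(t/(2M))$ are
\[
t_j=2M\sin\frac{(2j-1)\pi}{4M}\in\left[2j-1,2M\right[,\qquad1\leq j\leq M .
\]
Let $Y(\xi)=\prod_j(1-\xi/t_j^2)$, so that $Y(t^2)=\pm T_{2M}(t/(2M))$. Then
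$\abs{Y'(t_j^2)}\geq1/(2t_j)$. Since $\sum_jt_j^{-2}\leq2$, we also have
$Y\geq1/2$ on $[0,1/4]$ and $1\leq Y\leq e^2$ on $[-1,0]$. Put
\[
\Omega(\xi)=Y(\xi)\prod_{l=1}^{h+1}\Big(\xi-\frac{l}{4h+4}\Big).
\]
This polynomial has $M+h+1$ simple zeros, all in $\left]0,4M^2\right[$. Let
$\omega$ be the signed measure with mass $1/\Omega'(\xi)$ at each zero $\xi$. We
have $\abs{\Omega'(t_j^2)}\geq(3t_j^2/4)^{h+1}/(2t_j)$, and
$\abs{\Omega'}\geq(4h+4)^{-h}/2$ at the other zeros. As $2h>s$, the series
$\sum_j(2j-1)^{s-2h-1}$ converges. Hence
\begin{equation}
\label{eq:mass}
\int\xi^{s/2}\ud\abs{\omega}(\xi)\leq C_0 .
\end{equation}
Partial fractions give $\int(z-\xi)^{-1}\ud\omega(\xi)=1/\Omega(z)$. Expanding at
infinity, we see that $\omega$ annihilates the polynomials of degree at most
$M+h-1$. One of them is $(\xi^h-(-\eta)^h)/(\xi+\eta)$, so
\[
\int\frac{\xi^h}{\xi+\eta}\ud\omega(\xi)=-\frac{(-\eta)^h}{\Omega(-\eta)}
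\qquad(\eta>0).
\]
The right hand side has constant sign, and $\abs{\Omega(-\eta)}\leq2^{h+1}e^2$ for
$\eta\leq1$. We integrate against $\mu$, use \eqref{eq:stieltjes}, and replace
$\omega$ by $-\omega$ if necessary. This gives
$\int\xi^\alpha\ud\omega\geq c_0>0$.

\emph{Step 2: integer weights.} Let $J=\left]0,4M^2\right]$ and
$F(\xi)=M^{s+1}\omega(\left]\xi,+\infty\right[)$. For any finitely supported
signed measure $\omega'$ on $J$ and any $\beta>0$,
\begin{equation}
\label{eq:parts}
\int\xi^\beta\ud\omega'(\xi)
=\beta\int_J\xi^{\beta-1}\,\omega'(\left]\xi,+\infty\right[)\ud\xi .
\end{equation}
To each measurable $f\colon J\to[0,1]$ associate the vector of its integrals
against $1,\xi,\dots,\xi^{M-1}$ and $\xi^{\alpha-1}$. These vectors form a convex
subset of $\R^{M+1}$, which is compact by weak$^*$ compactness. Consider those
whose first $M$ coordinates equal the ones of $F-\lfloor F\rfloor$, and let $f_0$
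give the largest last coordinate among them.

The vector of $f_0$ is a boundary point, so it lies on a supporting hyperplane.
Therefore $f_0$ maximizes $\int_Jf\chi$ for some nontrivial linear combination
$\chi$ of the $M+1$ powers above. Their exponents are distinct, so by Rolle's
theorem and induction $\chi$ has at most $M$ positive zeros. Thus $f_0$ is almost
everywhere the characteristic function of $\{\chi>0\}$. Extended by zero to the
right of $J$, it has at most $M+1$ jumps in $J$.

The step function $\lfloor F\rfloor+f_0$ is integer valued. It therefore equals
$\tilde\omega(\left]\xi,+\infty\right[)$ almost everywhere, for a finitely
supported measure $\tilde\omega$ on $J$ with integer masses. By \eqref{eq:parts}
and the choice of $f_0$,
\[
\int\xi^j\ud\tilde\omega=0\quad(1\leq j\leq M),\qquad
\int\xi^\alpha\ud\tilde\omega\geq c_0M^{s+1}.
\]
The function $\lfloor F\rfloor$ jumps only where $F$ does, and the modulus of each
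jump is larger by at most one. So \eqref{eq:mass} gives
\[
\int\xi^{s/2}\ud\abs{\tilde\omega}\leq C_0M^{s+1}+(2M+h+2)(2M)^s\leq C_1M^{s+1}.
\]

\emph{Step 3: the sequences.} Let $\lambda=(2C_1M^{s+1})^{-1/s}$. Let $v$ consist
of an entry $1$ and, for each $\xi$ with $\tilde\omega(\{\xi\})>0$, of
$\tilde\omega(\{\xi\})$ copies of the pair $\lambda\sqrt{\xi},-\lambda\sqrt{\xi}$.
Define $v'$ in the same way from $-\tilde\omega$. All odd power sums equal $1$,
and the even ones agree up to order $2M$. Both $\norm{v}_s^s$ and $\norm{v'}_s^s$
are at most $2$. Finally,
\[
\norm{v}_q^q-\norm{v'}_q^q\geq2c_0\lambda^qM^{s+1}=2c_0(2C_1)^{-q/s}M^{-\theta}.
\]
Both $\ell^q$ norms lie in $[1,2^{1/s}]$, so \eqref{eq:sep} follows.
\end{proof}

\begin{theorem}
\label{t:lower}
Let $r$ and $s$ be as in {\bf A1} and {\bf A2}, and suppose that $q$ is not an
even integer. Let $\XC=\{x_1,x_2\}$, $n=2$, $(y_1,y_2)=(1,-1)$, $\gamma=1$,
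$L=\abs{\cdot}^2$ and $\varphi=(1/r)\abs{\cdot}^r$. There is $c>0$ such that, for
every $M\geq1$, there are two finite dictionaries on $\XC$ with the following
properties.
\begin{enumerate}[$(i)$]
\item For both of them, $\kappa$ and $\norm{\Phi(x_i)}_s$ are at most $2^{1+1/s}$.
\item Their tensor kernels of orders $1,\dots,M$ are identical.
\item The optimal values of $(\mathcal{P})$ differ by at least $cM^{-\theta}$ if
$r>1$, and by at least $(c/M)^{M/s}$ if $r=1$. So do the values at $x_1$ of the
optimal regression functions.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $v,v'$ from Lemma~\ref{l:twins}. Define the first dictionary by
$\Phi(x_1)=-\Phi(x_2)=v$, and the second in the same way from $v'$. Every kernel
value is a power sum up to a sign, which gives the first two properties.

With $z=\pair{w}{v}$, the loss term of $(\mathcal{P})$ is $(1-z)^2+b^2$. The least
$\norm{w}_r$ compatible with $z$ is $\abs{z}/\norm{v}_q$. So the optimal offset is
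$0$, and
\[
V=\min_{z\in\R}\ (1-z)^2+\frac{\lambda}{r}\abs{z}^r,\qquad
\lambda=\norm{v}_q^{-r}\in\left]0,1\right].
\]
The minimizer $z$ is the value of the regression function at $x_1$. It lies in
$[1/2,1]$ and satisfies $\lambda=2(1-z)z^{1-r}$. Define $V',\lambda',z'$ likewise
from $v'$. Then $V'-V\geq(\lambda'-\lambda)2^{-r}/r$. Also
$\abs{z-z'}\geq c_r(\lambda'-\lambda)$ for some $c_r>0$, because $2(1-z)z^{1-r}$
is Lipschitz on $[1/2,1]$. Both $\ell^q$ norms lie in $[1,2^{1+1/s}]$, so
$\lambda'-\lambda$ is at least a constant multiple of $\norm{v}_q-\norm{v'}_q$.
Now apply \eqref{eq:sep}.
\end{proof}

\begin{remark}
A method that knows only the kernels of order at most $M$ returns the same answer
for the two dictionaries. On one of them it misses $V$ by at least half the stated
gap. Hence the rates of Theorem~\ref{t:main} and Corollary~\ref{c:uniform} cannot
be improved, and an exact representation of finite order for all dictionaries
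exists if and only if $q$ is an even integer. For $r=1$ the factor $1/s$ in the
exponent is sharp too. Indeed, on these dictionaries
Proposition~\ref{p:one}\ref{o:i} applies with $\epsilon=1/2$, so the constant $C'$
of Theorem~\ref{t:main}\ref{m:iii} depends only on $s$.
\end{remark}

\subsection{Kernels of fixed order}

The dictionaries of Theorem~\ref{t:lower} are linearly dependent. As in
\cite[Remark~4.1]{SS}, we call a dictionary \emph{$\ell^t$-independent} if $w=0$
is the only $w\in\ell^t(\KK)$ with $\sum_kw_k\phi_k=0$ pointwise. For such
dictionaries, auxiliary points can take the place of high orders. The method is a
Rayleigh--Ritz compression of $\diag(\Phi(x))$.

Let $\mathbf{x}^1,\dots,\mathbf{x}^J$ be tuples of points of $\XC$, each of length
at least $s/2$. Writing $K$ for the kernel of the appropriate order, we define the
symmetric $J\times J$ matrices
\[
G=\big(K(\mathbf{x}^j,\mathbf{x}^l)\big)_{j,l},\qquad
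H(x)=\big(K(\mathbf{x}^j,\mathbf{x}^l,x)\big)_{j,l},\qquad
A(x)=(G^\dagger)^{1/2}H(x)(G^\dagger)^{1/2}.
\]
Here $G^\dagger$ is the pseudoinverse of the Gram matrix $G$. Put
$A[u]=\sum_iu_iA(x_i)$ and
\[
Z_A=\big\{(\tr(WA(x_i)))_{1\leq i\leq n}~\big\vert~W\text{ symmetric},\
\norm{W}_{S_r}\leq1\big\}.
\]

\begin{theorem}
\label{t:fixed}
Suppose that {\bf A1} and {\bf A2} hold. For every symmetric matrix $W$ there is
$w\in\ell^r(\KK)$ such that
\[
\norm{w}_r\leq\norm{W}_{S_r}\quad\text{and}\quad
(\forall\,x\in\XC)\quad\pair{w}{\Phi(x)}=\tr(WA(x)).
\]
The set $Z_A$ is an inner approximation, and its dual problem \eqref{eq:DZ} is
\begin{equation}
\label{eq:DA}
\min_{u\in\R^n}\ \varphi^*\big(\norm{A[u]}_{S_q}/n\big)+\Lambda(u).
\end{equation}
\begin{enumerate}[$(i)$]
\item\label{x:i} Let $r=1$ and $M\geq s+5$. Use all tuples of training points with
length between $\lceil s/2\rceil$ and $(M-1)/2$. Then only kernels of order at
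most $M$ occur, and $\delta(Z_A)$ obeys both bounds of
Theorem~\ref{t:main}\ref{m:iii}.
\item\label{x:ii} Let $s=m$ be an even integer and use tuples of length $m/2$, so
that only $K_m$ and $K_{m+1}$ occur. For every $r\in[1,m/(m-1)]$ and $u\in\R^n$,
\begin{equation}
\label{eq:cert}
0\leq\norm{v(u)}_q^m-\norm{A[u]}_{S_q}^m\leq\KKK_m[u]-\tr\big(A[u]^m\big).
\end{equation}
Suppose also that the dictionary is $\ell^{m/(m-1)}$-independent. Then there is a
sequence of tuples, the same for all $r$ and all samples, whose first $J$ terms
give $\delta(Z_A)\to0$ and $V(Z_A)\to V$ as $J\to+\infty$. If $\XC$ is a separable
metric space and $\Phi\colon\XC\to\ell^m(\KK)$ is continuous, any dense sequence
in $\XC^{m/2}$ will do.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi_j\in\ell^2(\KK)$ be the componentwise product of the vectors $\Phi(x)$,
with $x$ running through $\mathbf{x}^j$. Let $T\colon\R^J\to\ell^2(\KK)$ have
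columns $\psi_j$. Then $G=T^*T$ and $H(x)=T^*\diag(\Phi(x))T$. So
$U=T(G^\dagger)^{1/2}$ is a partial isometry, $E_J=UU^*$ is the orthogonal
projection onto the span of the $\psi_j$, and $A(x)=U^*\diag(\Phi(x))U$.

Let $w$ be the diagonal of the finite rank operator $UWU^*$. Then
$\pair{w}{v}=\tr(WU^*\diag(v)U)$ for every bounded $v$. For finitely supported
$v$, Fact~\ref{f:schatten} bounds this by $\norm{W}_{S_r}\norm{v}_q$. Hence
$\norm{w}_r\leq\norm{W}_{S_r}$ and $Z_A\subset Z_\Phi$. The same fact gives
$\sigma_{Z_A}(u)=\norm{A[u]}_{S_q}$.

\ref{x:i}: Both bounds of Theorem~\ref{t:main}\ref{m:iii} were obtained by
estimating from below a sum $\abs{\sum_k\zeta_k^2v(u)_k}$. There
$\zeta=(S(\pair{u'}{a_k}))_k$ is a unit vector of $\ell^2(\KK)$, with $u'\in\R^n$
and $S$ as in Proposition~\ref{p:one}\ref{o:i}. Such a vector lies in the span of
the $\psi_j$. The sum is therefore at most
$\norm{E_J\diag(v(u))E_J}_{S_\infty}=\norm{A[u]}_{S_\infty}$, and the same
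estimates apply to $\sigma_{Z_A}$.

\ref{x:ii}: Let $(\lambda_j)$ and $(\lambda_j')$ be the singular values of
$\diag(v(u))$ and of $A[u]$, padded with zeros. Then $\lambda_j'\leq\lambda_j$,
which gives the first inequality in \eqref{eq:cert}. Since $q/m\geq1$,
\[
\norm{(\lambda_j^m)_j}_{q/m}-\norm{(\lambda_j'^{\,m})_j}_{q/m}
\leq\sum_j\big(\lambda_j^m-\lambda_j'^{\,m}\big),
\]
which is the second one because $m$ is even.

Next we show that the products of $m/2$ feature vectors span a dense subspace of
$\ell^2(\KK)$. Let $\zeta\in\ell^2(\KK)$ be orthogonal to all of them, and fix
$k\in\KK$. By independence there is $x'$ with $\phi_k(x')\neq0$. By H\"older's
inequality, $w=\zeta\odot\Phi(x')^{\odot(m/2-1)}$ belongs to
$\ell^{m/(m-1)}(\KK)$. Moreover $\pair{w}{\Phi(x)}=0$ for every $x$. So $w=0$, and
hence $\zeta_k=0$.

As $\ell^2(\KK)$ is separable, we can choose tuples whose products are dense in
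the set of all these products. Under the continuity assumption, any dense sequence
of tuples has this property. Then $E_J$ tends strongly to the identity. By
Fact~\ref{f:schatten}, the right hand side of \eqref{eq:cert} tends to $0$.
Proposition~\ref{p:dual}\ref{d:iii} completes the proof.
\end{proof}

\begin{example}
Take the lasso penalty, $r=1$ and $\varphi=\abs{\cdot}$, with the loss
$L=\max\{0,\abs{\cdot}-\varepsilon\}$. Each $H(x)$ vanishes on the null space of
$G$, so \eqref{eq:DA} is the semidefinite program
\[
\left[
\begin{aligned}
&\min_{u\in[-\gamma,\gamma]^n}\
\frac{\varepsilon}{n}\sum_{i=1}^n\abs{u_i}-\frac1n\sum_{i=1}^ny_iu_i\\
&\text{subject to }\sum_{i=1}^nu_i=0\quad\text{and}\quad
-G\preceq\frac1n\sum_{i=1}^nu_iH(x_i)\preceq G .
\end{aligned}
\right.
\]
\end{example}

\section{Power series tensor-kernels of all orders}
\label{sec:ps}

Our results use several kernels of one dictionary. We check that these are
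available for the real version of the product type power series of
\cite[Section~5]{SS}. Let $(c_k)_{k\in\N}$ be positive numbers such that
$\sum_kc_k\zeta^k$ has radius of convergence $\rho>0$. Let
$\XC=\left]-\rho,\rho\right[^{\,d}$ and
\[
\phi_\nu(x)=\prod_{t=1}^dc_{\nu_t}x_t^{\nu_t}\quad(\nu\in\N^d),\qquad
f_s(\zeta)=\sum_{k\in\N}c_k^s\zeta^k\quad(s>0).
\]
The series $f_s$ has radius of convergence $\rho^s$. Hence
$\norm{\Phi(x)}_s^s=\prod_tf_s(\abs{x_t}^s)$ is finite for every $s>0$, and
\[
(\forall\,j\geq1)\qquad
K_j(x_1',\dots,x_j')=\prod_{t=1}^df_j(x'_{1,t}\cdots x'_{j,t}).
\]
So a kernel value of any order costs $d$ evaluations of a function of one
variable.

All $s\leq1$ give the same problems $(\mathcal{P}_M)$, with $m_0=1$. Letting $s$
be small in Theorem~\ref{t:main}, we find for every $a>0$ that
$\delta_M=O(M^{-a})$ if $r>1$, and $\delta_M=O(M^{-aM})$ if $r=1$. The dictionary
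is $\ell^2$-independent by uniqueness of power series coefficients, and
$\Phi\colon\XC\to\ell^2(\N^d)$ is continuous by dominated convergence. Therefore
Theorem~\ref{t:fixed}\ref{x:ii} applies with $K_2$, $K_3$ and any dense sequence
of points, for every $r\in[1,2]$.

\begin{example}\
\begin{enumerate}[$(i)$]
\item The choice $c_k=1$ gives the Szeg\"o kernels
$K_j=\prod_t(1-x'_{1,t}\cdots x'_{j,t})^{-1}$. For $r=1$, the regularizer acts on
the sum of the moduli of the Taylor coefficients.
\item For $c_k=((k+1)/\pi)^{1/m}$ and for $c_k=(k!)^{-1/m}$, the kernel $K_m$ is,
respectively, the Bergman and the exponential tensor kernel of \cite{SS}.
\item Outside the product class, let $\XC=\R^d$ and adjoin a coordinate $x_0=1$.
The dictionary of all products $x_{t_1}\cdots x_{t_l}$, indexed by
$(t_1,\dots,t_l)\in\{0,\dots,d\}^l$, has the polynomial kernels
$K_j=\big(1+\sum_{t=1}^dx'_{1,t}\cdots x'_{j,t}\big)^l$. It contains repeated
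functions, which Theorem~\ref{t:main} and Theorem~\ref{t:fixed}\ref{x:i} allow.
\end{enumerate}
\end{example}

\section{Conclusion}
\label{sec:con}

Tensor kernels give a dual problem and a representation of the regression function
for every $\ell^r$ regularizer with $1\leq r<+\infty$. For even conjugate
exponents the representation is finite and agrees with \cite{SS}. For all other
exponents it holds in the limit, and we have determined the best possible rate for
the optimal value as a function of the kernel order. That rate is polynomial for
$r>1$ and superexponential for the lasso. For independent dictionaries, two
kernels of consecutive orders suffice. Our bounds concern real scalars and exact
kernel values; we have not studied running time or sensitivity to rounding.

\appendix
\section{Proofs of Section~\ref{sec:svr}}

\begin{proof}[Proof of Proposition~\ref{p:dual}]
\ref{d:i}: For $\zeta\in\R^n$ put
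\[
F(\zeta)=\inf\{\varphi(\tau)~\vert~\tau\geq0,\ \zeta\in\tau Z+\R(1,\dots,1)\},
\qquad\Psi(\zeta)=\frac{\gamma}{n}\sum_{i=1}^nL(y_i-\zeta_i).
\]
The pairs $(\tau,\zeta)$ allowed in the definition of $F$ form a convex cone. So
$F$ is convex, nonnegative and finite at $0$, and $V(Z)=\inf(F+\Psi)$. We have
$F^*(u/n)=+\infty$ unless $\sum_iu_i=0$. In that case, since $\varphi$ is even and
$\sigma_Z\geq0$,
\[
F^*(u/n)=\sup_{\tau\geq0}\big(\tau\sigma_Z(u)/n-\varphi(\tau)\big)
=\varphi^*\big(\sigma_Z(u)/n\big),\qquad\Psi^*(-u/n)=\Lambda(u).
\]
Fact~\ref{f:fenchel} gives the first assertion. Now let $(\tau,z,b)$ be feasible,
let $\sum_iu_i=0$, and write $e_i=y_i-z_i-b$ and $\sigma=\sigma_Z(u)$. The sum of
the primal and dual objectives is
\[
\Big[\varphi(\tau)+\varphi^*\Big(\frac{\sigma}{n}\Big)-\frac{\tau\sigma}{n}\Big]
+\frac1n\big[\tau\sigma-\pair{z}{u}\big]
+\frac{\gamma}{n}\sum_{i=1}^n
\Big[L(e_i)+L^*\Big(\frac{u_i}{\gamma}\Big)-\frac{e_iu_i}{\gamma}\Big].
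\]
Each bracket is nonnegative, and they all vanish exactly when \eqref{eq:opt}
holds.

\ref{d:ii}: We have $V=V(Z_\Phi)$ because $\varphi$ is nondecreasing on $\R_+$,
and $V(Z_\Phi)\leq V(Z)$ because $Z\subset Z_\Phi$. Comparing support functions
shows that $(1-\delta(Z))Z_\Phi$ lies in the closure of $Z$. So
$(\pair{w}{\Phi(x_i)})_i$ is a limit of points of $\tau Z$, for
$\tau=\norm{w}_r/(1-\delta(Z))$. The inequality follows from the continuity of
$L$.

\ref{d:iii}: Each $\sigma_{Z_l}$ is a seminorm dominated by $\norm{v(\cdot)}_q$.
It thus defines a $1$-Lipschitz function on the finite dimensional space
$(v(\R^n),\norm{\cdot}_q)$. Pointwise convergence is then uniform on the unit
sphere, which means that $\delta(Z_l)\to0$. By \ref{d:ii} and the continuity of
$\varphi$, $V(Z_l)\to V$.

\ref{d:iv}: Since $V(Z)\geq\varphi(0)$ and $\varphi^*\geq-\varphi(0)$, item
\ref{d:i} gives $\Lambda(u)\leq0$. Testing the supremum that defines $L^*$ at
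$y_i\pm\rho_i$ gives
\[
\gamma L^*(u_i/\gamma)-y_iu_i\geq\abs{u_i}\rho_i
-\gamma\max\{L(y_i-\rho_i),L(y_i+\rho_i)\}.
\]
Summing over $i$ proves the claim.
\end{proof}

\end{document}
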